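\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator{\loss}{loss}
\newcommand{\adimFS}[1]{\operatorname{adim}_{\mathrm{FS}}^{#1}}
\newcommand{\aDimFS}[1]{\operatorname{aDim}_{\mathrm{FS}}^{#1}}
\newcommand{\odimFS}[1]{\operatorname{odim}_{\mathrm{FS}}^{#1}}
\newcommand{\oDimFS}[1]{\operatorname{oDim}_{\mathrm{FS}}^{#1}}
\newcommand{\mh}{\mathrm{MH}}

\title{Adaptive Trailing Heads Can Predict the Binary Concatenations of the Integers and the Primes, but Oblivious Ones Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-head finite-state gambler bets on the bits of a sequence while its trailing heads reread the past. Cruz, Glashausser, and Lutz (2026) built a sequence on which one adaptive trailing head beats any number of oblivious trailing heads by a dimension gap of more than 0.3. We show that the classical normal sequences separate the two models completely. The binary concatenations of the positive integers, of the primes, and of the values of any positive integer-valued polynomial of degree $d\geq1$ all have oblivious multi-head finite-state dimension 1. Their adaptive strong predimensions are 0 with $2$, $6$, and $2d+4$ heads, respectively. The lower bound also holds for every set of positive integers with counting function $N^{1-o(1)}$, which extends the normality theorem of Copeland and Erd\H{o}s in base two. This exponent is sharp: for each $\alpha<1$, some set with counting function eventually at least $N^\alpha$ has a concatenation of oblivious multi-head strong dimension 0.
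\end{abstract}

\section{Introduction}

Finite-state dimension~\cite{DLLM} measures how well a finite automaton can bet on the successive bits of a sequence. It equals 1 exactly on the Borel normal sequences~\cite{BHV}. Huang, Li, Lutz, and Lutz~\cite{HLLL} gave the automaton one-way \emph{trailing heads}, which reread earlier bits while the \emph{leading head} reads new ones. Their heads are \emph{oblivious}, following a finite-state schedule that ignores the data. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} allowed \emph{adaptive} movements and proved that these help for each fixed number $h\geq2$ of heads.

Cruz, Glashausser, and Lutz~\cite{CGL} then compared a single adaptive trailing head with arbitrarily many oblivious ones. Starting from a biased Martin-L\"of random sequence, they constructed a self-referential binary sequence $S$ such that
\begin{equation}\label{eq:old}
\aDimFS{(2)}(S)<\odimFS{\mh}(S)-0.3.
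\end{equation}
The left side is the adaptive two-head strong predimension, and $\odimFS{\mh}$ is the oblivious dimension with no limit on the number of heads. They left open whether their gap, about $0.308$, is the largest possible.

In this work we examine both models on the oldest explicit normal sequences. Let $C$, $P$, and $D_f$ be the concatenations of the binary numerals of
\[
1,2,3,\ldots,\qquad 2,3,5,7,11,\ldots,\qquad\text{and}\qquad f(1),f(2),f(3),\ldots,
\]
where $f$ is a polynomial of degree $d\geq1$ that maps positive integers to positive integers. These are the base-two versions of the constructions of Champernowne~\cite{Cham}, Copeland and Erd\H{o}s~\cite{CE}, and Davenport and Erd\H{o}s~\cite{DE}. Our main theorem is that
\begin{equation}\label{eq:new}
\begin{gathered}
\aDimFS{(2)}(C)=\aDimFS{(6)}(P)=\aDimFS{(2d+4)}(D_f)=0,\\
\odimFS{\mh}(C)=\odimFS{\mh}(P)=\odimFS{\mh}(D_f)=1.
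\end{gathered}
\end{equation}

This goes beyond~\eqref{eq:old} in three respects. First, the sequences are computable and were not designed with either model in mind. Second, Champernowne's sequence answers the question of~\cite{CGL}, since its gap is 1. Third, the lower bound comes from a general theorem. Copeland and Erd\H{o}s proved normality for the concatenation of every set with $N^{1-o(1)}$ elements up to $N$. We prove that every such binary concatenation has oblivious multi-head dimension 1. Normality alone does not imply this, as Becher, Carton, and Heiber~\cite{BCH} constructed a normal sequence on which one oblivious trailing head wins at an exponential rate.

We also show that the exponent in this theorem cannot be lowered. Gu, Lutz, and Moser~\cite{GLM} proved that if a set has at least $N^\alpha$ elements up to $N$ for all large $N$, then its concatenation has one-head dimension at least $\alpha$. For oblivious multi-head dimension there is no such gradual decline. For every $\alpha<1$, we construct a set of this size whose concatenation has oblivious multi-head strong dimension 0.

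Our adaptive gamblers compare each numeral with its predecessors. They must keep their heads spaced according to the current numeral length, although the sequence has no delimiters and a head that falls too far behind can never catch up. Adjusting heads in response to mismatches is an idea found in Smith's automata for predicting periodic words~\cite{Smith}. We identify patterns of mismatches that never occur when the spacing is right and soon occur when it is too short. Carton and Perifel~\cite{CP} obtained a related result for a different model, a normal sequence that a deterministic pushdown transducer can compress.

The lower bounds in~\cite{HLLL,CGLL,CGL} rest on high Kolmogorov complexity, so they do not apply to computable sequences. We use instead the fact that heads with different speeds are usually reading digits of very different significance. For dense sets, an entropy argument based on the ordering of the numerals shows that such digits are nearly independent. For polynomials we use Weyl sums, as Davenport and Erd\H{o}s did.

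Sections~\ref{sec:prelim} and~\ref{sec:dim} give background, and Section~\ref{sec:seq} describes the sequences. Section~\ref{sec:ub} contains the adaptive upper bounds, Section~\ref{sec:lb} the oblivious lower bound, and Section~\ref{sec:sharp} the sharpness of the exponent. Section~\ref{sec:main} assembles and discusses the main theorem.

\section{Entropy and Equidistribution Preliminaries}\label{sec:prelim}

We use $[m:n]=\{m,\ldots,n-1\}$ and $S[m:n]=S[m]\cdots S[n-1]$. Strings are indexed from 0, and logarithms have base 2. The \emph{upper density} of $E\subseteq\N$ is $\limsup_n|E\cap[0:n]|/n$.

We write $\ent$ for Shannon entropy and use the chain rule and subadditivity. On a fixed finite set, a distribution whose entropy is within $o(1)$ of the maximum is within $o(1)$ of uniform.

By \emph{Weyl's criterion}, a sequence of probability measures on a torus converges weakly to the uniform measure if each Fourier coefficient at a nonzero frequency tends to 0. We also need \emph{Weyl's inequality}.

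\begin{lemma}[{\cite[Lemma 2.4]{Vaughan}}]\label{lem:weyl}
Let $g$ be a real polynomial of degree $d\geq2$ with leading coefficient $\theta$. Suppose that $|\theta-a/q|\leq q^{-2}$ for coprime integers $a$ and $q\geq1$. Then for every $\varepsilon>0$,
\[
\Big|\sum_{u=0}^{U-1}\exp(2\pi\mathrm{i}\,g(u))\Big|
=O\Big(U^{1+\varepsilon}\big(q^{-1}+U^{-1}+qU^{-d}\big)^{2^{1-d}}\Big),
\]
where the implied constant depends only on $d$ and $\varepsilon$.
\end{lemma}

\section{Multi-Head Finite-State Dimensions}\label{sec:dim}

\subsection{Gamblers and Their Losses}

We use the model of~\cite{CGLL,CGL}. An \emph{$h$-head finite-state gambler} $G$ has finitely many states, and each state $q$ carries a rational probability distribution $\beta(q)$ on $\{0,1\}$. One leading head and $h-1$ trailing heads begin at position 0 of a sequence $S$. In step $n$, the gambler is in a state $q_n$ and bets $\beta(q_n)$ on $S[n]$. It then reads the bits under its heads. These bits and $q_n$ determine the next state and which trailing heads advance by one position. The leading head always advances. Define
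\[
\loss_G(n)=\sum_{t<n}\log\frac1{\beta(q_t)(S[t])}.
\]
With initial capital 1, the $s$-gale of $G$ has value $2^{sn-\loss_G(n)}$ after $n$ steps. The gale definitions of the \emph{adaptive $h$-head predimension} and \emph{strong predimension} therefore amount to
\[
\adimFS{(h)}(S)=\inf_G\liminf_{n\to\infty}\frac{\loss_G(n)}n,\qquad
\aDimFS{(h)}(S)=\inf_G\limsup_{n\to\infty}\frac{\loss_G(n)}n,
\]
where $G$ ranges over $h$-head gamblers.

A gambler is \emph{oblivious} if its head positions at each time are the same on all sequences. Restricting the infima to oblivious gamblers gives $\odimFS{(h)}$ and $\oDimFS{(h)}$. The superscript $\mh$ denotes the infimum over $h$. All these quantities lie in $[0,1]$.

Running an oblivious gambler on $000\cdots$ shows that its movements are eventually periodic. Hence, as observed in~\cite{HLLL,CGL}, each head has a rational \emph{speed} $\sigma\in[0,1]$ and is at position $\sigma n+O(1)$ at time $n$.

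\subsection{Betting on Lists}

All our upper bounds use the following standard form of block betting.

\begin{lemma}\label{lem:list}
Fix $L,\Lambda\geq1$ and a finite-state rule for moving $h$ heads on $S$. Suppose that at each time $tL$, the state determines a nonempty list of at most $\Lambda$ strings of length $L$. If the set of $t$ for which $S[tL:tL+L]$ is missing from the list has upper density at most $\varepsilon$, then some gambler $G$ with the same head movements satisfies
\[
\limsup_{n\to\infty}\frac{\loss_G(n)}n\leq\varepsilon+\frac{1+\log\Lambda}L.
\]
\end{lemma}

\begin{proof}
Average the uniform distribution on the list with the uniform distribution on $\{0,1\}^L$, and bet on the block using the conditional probabilities of this average. These bets are rational and require finitely many states. The loss on the block is at most $1+\log\Lambda$ if the block is listed, and at most $1+L$ in any case.
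\end{proof}

\section{The Family of Sequences}\label{sec:seq}

Let $a=(a_1,a_2,\ldots)$ be an eventually strictly increasing sequence of positive integers. We call the binary numeral of $a_u$, without leading zeros, the $u$th \emph{word}, and we write $\Cat(a)$ for the concatenation of the words. For example,
\[
C=1\;10\;11\;100\;101\;110\cdots,\qquad P=10\;11\;101\;111\;1011\;1101\cdots,
\]
where the spaces are not part of the sequences. For large $k$, the words of length $k$ occupy an interval $[n_k:n_{k+1}]$ of positions, possibly empty, which we call \emph{segment $k$}. The \emph{index} of a position is its distance from the start of its word, so small indices hold the most significant digits.

We call $a$ \emph{dense} if it has $N^{1-o(1)}$ terms up to $N$, or equivalently if $\log a_u\sim\log u$. This is the hypothesis of Copeland and Erd\H{o}s. We call $a$ \emph{polynomial of degree $d$} if $a_u=f(u)$ for a polynomial $f$ of degree $d\geq1$. Taking $d=1$ in the dense case, we have $\log a_u\sim d\log u$ in both cases. It follows that
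\begin{equation}\label{eq:length}
\text{the word containing position $n$ has length }(d+o(1))\log n.
\end{equation}

\section{Upper Bounds on Adaptive Strong Predimension}\label{sec:ub}

Our gamblers store a guess $\kappa$ for the current word length in their head positions. Fix positive rationals $\lambda_1,\ldots,\lambda_{h-1}$ and a constant $B$. At time $n$, the gambler keeps trailing head $j$ at $n-\lfloor\lambda_j\kappa\rfloor+B$, and it remembers the last $2B$ bits passed by each head. Before betting on $S[n]$, it therefore knows $S[n-B:n]$ and each string
\[
S\big[n-\lfloor\lambda_j\kappa\rfloor-B:n-\lfloor\lambda_j\kappa\rfloor+B\big].
\]
When these bits meet a specified \emph{alarm} condition, the gambler increments $\kappa$ by pausing head $j$ for $\lfloor\lambda_j(\kappa+1)\rfloor-\lfloor\lambda_j\kappa\rfloor$ steps. For this it needs to remember $\kappa$ only modulo a common denominator of the $\lambda_j$. It ignores alarms and makes arbitrary predictions during the boundedly many steps of an increment.

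Any finite initial schedule can be built into the states. We may thus begin in the middle of segment $k$ with $\kappa=k$, for a fixed $k$ as large as we wish.

\subsection{Dense Sequences with Small Gaps}

\begin{theorem}\label{thm:ub}
Let $r\geq1$ be an integer. If $a$ has $2^{k-o(k)}$ words of length $k$ as $k\to\infty$, and $a_{u+1}-a_u=O\big(a_u^{1-1/r}\big)$, then
\[
\aDimFS{(2r)}(\Cat(a))=0.
\]
\end{theorem}

Let $S=\Cat(a)$. Choose $c_0\in\N$ such that, with $m_k=\lfloor k/r\rfloor-c_0$, we have $a_{u+1}-a_u\leq2^{k-m_k}$ whenever $a_u<2^k$. Call the first $m_k$ digits of a word of length $k$ its \emph{stem}. For large $k$, the gap bound has two consequences.
\begin{enumerate}
\item[(S1)] The first word of length $k$ has stem $10\cdots0$, and the last has stem $11\cdots1$.
\item[(S2)] The stems of two consecutive words of length $k$ are either equal or of the forms $w01^j$ and $w10^j$, in that order.
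\end{enumerate}

Let $c=c_0+3$, and use $\lambda_j=j/r$ for $1\leq j<2r$. The alarm condition at time $n$ is that, for every $j\in[0:r]$ and $p=n-\lfloor j\kappa/r\rfloor$,
\begin{equation}\label{eq:alarm}
S[p-2c:p]=(01)^c\qquad\text{and}\qquad S[p-\kappa-2c:p-\kappa]=(10)^c.
\end{equation}
Low-order digits might produce this pattern by accident. The $r$ comparisons are spread out so that at least one of them takes place in a stem.

\begin{lemma}\label{lem:sound}
For large $k$, if $n$ lies in segment $k$ and $\kappa=k$, then there is no alarm at time $n$.
\end{lemma}

\begin{proof}
Suppose there is an alarm, and let
\[
E=\{n-\lfloor jk/r\rfloor-2i:0\leq j<r,\ 1\leq i\leq c\}.
\]
Every $p\in E$ satisfies
\begin{equation}\label{eq:cross}
S[p:p+2]=01\qquad\text{and}\qquad S[p-k:p-k+2]=10.
\end{equation}
Let the word containing $n$ begin at position $b$. Since $E\subseteq(n-k,n)$, each element of $E$ lies in this word or in its predecessor, which has length $k$ or $k-1$.

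Modulo $k$, cyclically consecutive elements of $E$ are at most $\lceil k/r\rceil-2c+2\leq m_k-2$ apart. Hence some $p\in E$ has $(p-b)\bmod k\in\{1,\ldots,m_k-2\}$. Both $p$ and $p+1$ then lie in the stem of a single word $y$. This remains true if $y$ has length $k-1$, because their indices are then smaller by one and $m_{k-1}\geq m_k-1$.

The stem of $y$ contains $01$, so by (S1), $y$ is neither the first nor the last word of its length. Thus $y$ and its predecessor $x$ both have length $k$. By~\eqref{eq:cross}, the stem of $x$ has $10$ at indices where the stem of $y$ has $01$. This contradicts (S2).
\end{proof}

\begin{lemma}\label{lem:complete}
There is an $\eta>0$ such that, for large $k$, if the gambler enters segment $k$ with $\kappa=k-1$, then an alarm occurs within the first $O(2^{(1-\eta)k})$ words of the segment.
\end{lemma}

\begin{proof}
Let $m=\lfloor(1-\frac1{2r})k\rfloor$. The words are increasing, so all but $2^m$ words of length $k$ share their first $m$ digits with a predecessor of the same length. Let $y$ be such a word, beginning at position $b$. While $\kappa=k-1$, we have $S[b+i-\kappa]=y[i+1]$ for $0\leq i<m-1$. Therefore~\eqref{eq:alarm} holds at time $b+i$ provided that
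\[
\lfloor(r-1)\kappa/r\rfloor+2c\leq i<m
\]
and, for every $j\in[0:r]$, the string $(01)^c0$ occurs in $y$ ending at index $i-\lfloor j\kappa/r\rfloor$.

There are $k/(2r)-O(1)$ values of $i$ in this range. Taking every $(2c+1)$st value gives $\Omega(k)$ conditions on disjoint sets of digits. A uniformly random string satisfies each with probability $2^{-r(2c+1)}$. Hence at most $2^{k-\Omega(k)}$ strings of length $k$ satisfy none of them. In total, at most $2^m+2^{k-\Omega(k)}$ words can pass without an alarm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Segment $k$ has $2^{k-o(k)}$ words. By induction using the two lemmas, $\kappa=k$ throughout segment $k$, except during its first $O(2^{(1-\eta)k})$ words.

For any $\varepsilon>0$, all but $2^{(1-\varepsilon)k}$ words of length $k$ share their first $\lfloor(1-\varepsilon)k\rfloor$ digits with a predecessor of the same length. Since $n_k\geq2^{k-o(k)}$, the exceptional words of both kinds occupy a set of density 0. Thus the set of $n$ with $S[n]\neq S[n-\kappa]$ has upper density at most $\varepsilon$ for every $\varepsilon$, and so has density 0.

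Take $B\geq\max\{L,2c\}$, and apply Lemma~\ref{lem:list} with the one-element list containing $S[n-\kappa:n-\kappa+L]$. This gives $\aDimFS{(2r)}(S)\leq1/L$ for every $L$.
\end{proof}

\subsection{Polynomial Sequences}

Consecutive values of a polynomial of degree $d$ typically share a prefix of only about $1/d$ of their length. To predict the remaining digits we use finite differences.

\begin{theorem}\label{thm:ubpoly}
If $a$ is polynomial of degree $d$, then $\aDimFS{(2d+4)}(\Cat(a))=0$.
\end{theorem}

\begin{proof}
Let $S=\Cat(a)$ and $e=d+1$. Write $W_L(p)$ for the integer with binary digits $S[p:p+L]$. Say that the \emph{$L$-test at $p$ passes} if
\begin{equation}\label{eq:test}
\sum_{j=0}^e(-1)^j\binom ej W_L(p-j\kappa)
\end{equation}
is within $2^e$ of a multiple of $2^L$.

The test passes whenever $\kappa=k\geq L$ and $[p-ek:p+L]$ lies in segment $k$. To see this, let $z_0$ be the integer obtained by concatenating the one or two words that meet $[p:p+L]$, and form $z_j$ in the same way from the words $j$ places earlier. The $e$th difference of $a$ vanishes, so $\sum_j(-1)^j\binom ejz_j=0$. There is a single $s$ such that $W_L(p-jk)\equiv\lfloor z_j/2^s\rfloor\pmod{2^L}$ for all $j$, and the rounding errors contribute less than $2^e$.

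Use $\lambda_j=j$ for $1\leq j\leq2e+1$, for a total of $2d+4$ heads. Let $L_0=e+3$. The alarm condition at time $n$ is that the $L_0$-tests at $n-L_0$ and at $n-L_0-(e+1)\kappa$ both fail. Put $m=\lfloor k/(2d)\rfloor$. We show inductively that the alarm raising $\kappa$ to $k$ occurs after time $n_k+(e+1)(k-1)$ and within the first $O(2^{k/d-m})$ words of segment $k$.

\emph{No alarm comes too early.} Once $\kappa$ has become $k$ at such a time, the first test passes for all $n\leq n_{k+1}$. The second test passes for $n_{k+1}<n\leq n_{k+1}+(e+1)k$. So the next alarm occurs after time $n_{k+1}+(e+1)k$. The same holds for the initial segment, in whose middle we start.

\emph{An alarm comes in time.} Suppose that $\kappa=k-1$ in segment $k$. Consecutive terms there differ by $\Theta(2^{k-k/d})$, so each $m$-digit prefix beginning with 1 is shared by $\Theta(2^{k/d-m})$ consecutive words. Fix $c$ with $2c\geq2e+1+L_0$. Within the first $O(2^{k/d-m})$ words, some word and its $2e+1$ predecessors all have the $m$-digit prefix $10\cdots0(01)^c$. Let $p$ be the position where $(01)^c$ begins in that word.

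For $0\leq j\leq2e+1$, the integer $W_{L_0}(p-j\kappa)$ is within 1 of $2^{L_0}/3$ if $j$ is even, and within 1 of $2\cdot2^{L_0}/3$ if $j$ is odd. At time $p+L_0$, each of the two sums~\eqref{eq:test} is therefore within $2^e$ of $\pm2^{L_0}2^{e-1}/3$. Its distance from the multiples of $2^{L_0}$ is at least $2^{L_0}/3-2^e>2^e$. Both tests fail, so an alarm occurs by this time. This completes the induction.

Segment $k$ has $\Theta(2^{k/d})$ words, so $\kappa$ is the current word length outside a set of density 0. For each fixed $L$, the $L$-test at $n$ thus passes for all $n$ outside a set of density 0. Take $B\geq\max\{L,L_0\}$. At time $n$ the gambler knows every term of this test except $W_L(n)$, whose coefficient is 1. It can therefore list the at most $2^{e+1}+1$ blocks that would pass. Lemma~\ref{lem:list} and $L\to\infty$ complete the proof.
\end{proof}

\section{Lower Bound on Oblivious Multi-Head Dimension}\label{sec:lb}

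\begin{theorem}\label{thm:lb}
If $a$ is dense or polynomial, then $\odimFS{\mh}(\Cat(a))=1$.
\end{theorem}

We prove this through a strengthening of normality. Call $S$ \emph{multi-speed normal} if, for all distinct positive integers $b_0,\ldots,b_m$, the tuples
\[
X(t)=(X_0(t),\ldots,X_m(t)),\qquad X_j(t)=S[b_jt:b_j(t+1)],\qquad t\in\N,
\]
take each of their $2^{b_0+\cdots+b_m}$ possible values with the same limiting frequency. The case $m=0$ is ordinary normality. We call the strings $X_j(t)$ \emph{windows}.

\begin{lemma}\label{lem:reduce}
If $S$ is multi-speed normal, then $\odimFS{\mh}(S)=1$.
\end{lemma}

\begin{proof}
Let $G$ be oblivious, and let $\sigma_0=1,\sigma_1,\ldots,\sigma_m$ be the distinct positive speeds of its heads. Let $L$ be a multiple of the eventual period of its movements, and put $b_j=\sigma_jL$.

For large $t$, consider the steps in $[tL:tL+L]$. Heads of speed 0 have stopped. A head of speed $\sigma_j$ moves relative to position $b_jt$ in a way that does not depend on $t$. It reads only bits of $X_j(t)$ and boundedly many adjacent bits. For $j=0$, these adjacent bits precede the window.

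Let $Y(t)$ consist of these adjacent bits and the state at time $tL$. It ranges over at most $2^c$ values, where $c$ is independent of $L$. Multiplying the bets in a simulation of $G$ gives a probability distribution $\pi(\cdot\mid x_1,\ldots,x_m,y)$ on $\{0,1\}^L$ for each choice of the conditioning values. The loss in these $L$ steps is
\[
-\log\pi(X_0(t)\mid X_1(t),\ldots,X_m(t),Y(t))\geq\varphi(X(t)),
\]
where $\varphi(x)=-\log\sum_y\pi(x_0\mid x_1,\ldots,x_m,y)$. For uniformly random $x$, the sum over $y$ has mean at most $2^{c-L}$. By Jensen's inequality, $\varphi$ has mean at least $L-c$. Multi-speed normality now gives $\liminf_n\loss_G(n)/n\geq1-c/L$, and $L$ can be arbitrarily large.
\end{proof}

\subsection{Separating the Windows}

Fix $S=\Cat(a)$ as in Theorem~\ref{thm:lb}, distinct positive integers $b_0,\ldots,b_m$, and a small $\delta>0$. We study $X(t)$ for $t<N$ as $N\to\infty$. Put $k=d\log N$, with $d$ as in~\eqref{eq:length}.

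For $N/k\leq t<N$, the word containing position $b_jt$ has length $k_j=k+o(k)$. This range of $t$ splits into $O(k)$ intervals on which all the $k_j$ are constant. Discard the intervals shorter than $N/k^2$. Trim each remaining interval so that its length is a multiple of $T=k_0\cdots k_m$. Altogether we have omitted $o(N)$ values of $t<N$.

Fix a remaining interval $[t_0:t_0+TU]$. All estimates below are uniform in this choice. We have
\begin{equation}\label{eq:U}
T=k^{O(1)}\qquad\text{and}\qquad\log U=k/d-o(k).
\end{equation}
Write $t=s+Tu$, where $s\in[t_0:t_0+T]$ is the \emph{phase} and $u\in[0:U]$. Increasing $u$ by one moves position $b_jt$ forward by exactly $\alpha_j=b_jT/k_j$ words. So $X_j(s+Tu)$ begins at an index $i_j(s)$ that does not depend on $u$, in a word numbered $\alpha_ju+\nu_j(s)$.

Call a phase \emph{separated} if its indices $i_j(s)$ all lie in $[\delta k,(1-\delta)k]$ and differ pairwise by more than $\delta k$.

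\begin{lemma}\label{lem:separated}
For large $N$, all but $O(\delta T)$ phases are separated. The implied constant depends only on $b_0,\ldots,b_m$.
\end{lemma}

\begin{proof}
As $s$ increases, some window enters a new word $O(T/k)$ times. Between these events, $i_j(s)$ increases by $b_j$ per step, and $i_j(s)-i_l(s)$ changes by $b_j-b_l\neq0$ per step when $j\neq l$. Each condition in the definition therefore fails for $O(\delta k)$ phases between consecutive events.
\end{proof}

From now on, $u$ is a uniformly random element of $[0:U]$.

\subsection{Independence of Separated Windows}

In the dense case, the main observation is that many increasing functions of $u$, each truncated to $i$ digits, together carry little more than $i$ bits of information.

\begin{lemma}\label{lem:dense}
If $a$ is dense, then for all but $o(T)$ separated phases $s$, the distribution of $X(s+Tu)$ is within $o(1)$ of uniform.
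\end{lemma}

\begin{proof}
For each $j$ and each value $\nu$ of $\nu_j(s)$, let $M_{j,\nu}$ be the word numbered $\alpha_ju+\nu$. There are $O(T/k)$ of these random words. Each has a fixed length $k_j$ and is strictly increasing as a function of $u$.

For $i\leq(1-\delta)k$, let $F_i$ be the tuple of the $i$-digit prefixes of all these words. As $u$ increases, each prefix changes fewer than $2^i$ times. Thus $F_i$ takes $O(2^iT/k)$ values, and
\begin{equation}\label{eq:coarse}
\ent(F_i)\leq i+o(k).
\end{equation}
On the other hand, each word $M=M_{j,\nu}$ determines $u$. By~\eqref{eq:U} with $d=1$, for all $i\leq k_j$,
\begin{equation}\label{eq:fine}
\ent(M[0:i])\geq\log U-(k_j-i)\geq i-o(k).
\end{equation}

Let $D=\lfloor\delta k/2\rfloor$. A \emph{band} is an interval of indices $[i:i+D]$, where $i\leq(1-\delta)k$ is a multiple of $D$. Since $F_i$ includes $M[0:i]$, inequalities~\eqref{eq:coarse} and~\eqref{eq:fine} give
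\begin{equation}\label{eq:band}
\ent(M[i:i+D]\mid F_i)\geq\ent(M[0:i+D])-\ent(F_i)\geq D-o(k).
\end{equation}

If window $j$ of phase $s$ lies within a band $[i:i+D]$, define its \emph{deficiency} by
\[
\Delta_j(s)=b_j-\ent(X_j(s+Tu)\mid F_i)\geq0.
\]
For fixed $j$, the windows of different phases are disjoint. By subadditivity, the left side of~\eqref{eq:band} is at most $D$ minus the total deficiency of the windows in that band of that word. This total is therefore $o(k)$. There are $O(T/k)$ words, and each has boundedly many bands because $\delta$ is fixed. Hence the sum of all deficiencies is $o(T)$. Also, only $o(T)$ phases have a window that crosses a band boundary.

It follows that for all but $o(T)$ separated phases, every window lies within a band and $\sum_j\Delta_j(s)=o(1)$. By separation, the windows of such a phase lie in distinct bands. Order them by increasing index. All windows preceding the one in band $[i:i+D]$ are determined by $F_i$, so the chain rule gives
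\[
\ent(X(s+Tu))\geq\sum_j\big(b_j-\Delta_j(s)\big)=\sum_jb_j-o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
If $a$ is polynomial of degree $d\geq2$, then the distribution of $X(s+Tu)$ is within $o(1)$ of uniform, uniformly over all separated phases $s$.
\end{lemma}

\begin{proof}
Let $a_u=f(u)$, let $f_d$ be the leading coefficient of $f$, and put $e_j=k_j-i_j(s)$. The window $X_j(s+Tu)$ consists of the first $b_j$ binary digits of the fractional part of
\[
g_j(u)=2^{-e_j}f(\alpha_ju+\nu_j(s)).
\]
Fix a nonzero integer vector $(z_0,\ldots,z_m)$. The coefficient of $u^d$ in $g=\sum_jz_jg_j$ is
\[
\theta=f_d\sum_jz_j\alpha_j^d2^{-e_j}.
\]
The $e_j$ differ pairwise by at least $\delta k-o(k)$, while $1\leq\alpha_j\leq k^{O(1)}$. So among the terms with $z_j\neq0$, the one with the smallest $e_j$ dominates. Hence $\theta\neq0$, and $q=\lfloor1/|\theta|\rfloor$ satisfies
\[
2^{\delta k-o(k)}\leq q\leq2^{(1-\delta)k+o(k)}.
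\]
Moreover, $\theta$ is within $q^{-2}$ of $1/q$ or $-1/q$. By~\eqref{eq:U}, each of $q^{-1}$, $U^{-1}$, and $qU^{-d}$ is $2^{-\Omega(k)}$. Lemma~\ref{lem:weyl}, with a small enough $\varepsilon$, shows that the mean of $\exp(2\pi\mathrm{i}\,g(u))$ is $o(1)$.

By Weyl's criterion, $(g_0(u),\ldots,g_m(u))$ modulo 1 tends to the uniform distribution as $N\to\infty$, however the intervals and separated phases are chosen. The values of $X(s+Tu)$ correspond to boxes of equal volume, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
A polynomial sequence of degree 1 is dense, so Lemma~\ref{lem:dense} or Lemma~\ref{lem:poly} applies. Together with Lemma~\ref{lem:separated}, it partitions all but an $O(\delta)+o(1)$ fraction of $[0:N]$ into progressions on which $X(t)$ is within $o(1)$ of uniform. Letting $N\to\infty$ and then $\delta\to0$ shows that $S$ is multi-speed normal. Lemma~\ref{lem:reduce} completes the proof.
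\end{proof}

\section{Sharpness of the Density Exponent}\label{sec:sharp}

In a slightly sparser set, the words have room for padding. We use it to stretch the digits of a counter at a rate that compensates for the speeds of the trailing heads.

\begin{theorem}\label{thm:sharp}
For every $\alpha\in(0,1)$, there is a strictly increasing sequence $a$ with at least $N^\alpha$ terms up to $N$ for all large $N$, such that
\[
\oDimFS{\mh}(\Cat(a))=0.
\]
\end{theorem}

Fix $\gamma>1$ with $\gamma^{-2}>\alpha$. Let $k_\ell=\lceil\gamma^2\ell\rceil$, and let $N_\ell$ be the least multiple of $k_{\ell-1}k_\ell$ that is at least $2^\ell$. For $n\geq1$, let $\lambda(n)$ be the unique number in $[\gamma,\gamma^2)$ such that $n/\lambda(n)$ is an integer power of $\gamma$.

We build $S=\Cat(a)$ in stages $\ell\geq\ell_0$, where $\ell_0$ is large. In this section we number the positions of $S$ from $N_{\ell_0}$ instead of 0, which changes the required head positions only by constants. Stage $\ell$ fills $[N_\ell:N_{\ell+1}]$ with words of length $k=k_\ell$. The word occupying $[kv:kv+k]$ has \emph{counter} $v$. Note that $v<2^\ell$. With $H=\lfloor\sqrt\ell\rfloor$, the words are formed as follows.
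\begin{enumerate}
\item Write $v$ with $\ell$ binary digits, allowing leading zeros. For $i\in[0:\ell]$, place digit $i$ at index $\lfloor\lambda(kv)i\rfloor$. Fill the other indices with zeros.
\item Split the counters of the stage into maximal intervals on which both this placement and the first $\lceil H/\gamma\rceil$ digits of $v$ are constant. Number these intervals $j=0,1,\ldots$ in order. In interval $j$, overwrite the first $H$ digits of each word with the \emph{header} $2^{H-1}+j$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
The words are well defined and strictly increasing, and $N^{\gamma^{-2}-o(1)}$ of them are at most $N$.
\end{lemma}

\begin{proof}
The indices in the first step are distinct and less than $k$. A stage splits into $O(1)$ intervals on which $\lambda(kv)$ is increasing, so the placement changes $O(\ell^2)$ times. The second step therefore has at most $O(\ell^2)+2^{\lceil H/\gamma\rceil}<2^{H-1}$ intervals, and each header has exactly $H$ digits.

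The header overwrites only digits among the first $\lceil H/\gamma\rceil$ of $v$. Within an interval, the words thus increase with $v$. Between intervals the header increases, and between stages the length increases. Finally, stage $\ell$ has $2^{\ell-o(\ell)}$ words of length $\lceil\gamma^2\ell\rceil$, which gives the count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $Q$ be a finite set of primes, and fix a block length $L$. For each $q\in Q$, use an oblivious trailing head of speed $\sigma_q=1-1/q$. By running a constant distance ahead and storing what it passes, this head supplies the string
\[
Z_q=S\big[\lfloor\sigma_qn\rfloor:\lfloor\sigma_qn\rfloor+L+1\big]
\]
at each large time $n$.

Consider a block $S[n:n+L]$ in stage $\ell$, and write $n=kv+x$ with $0\leq x<k$. Call the block \emph{good} if
\begin{enumerate}
\item[(i)] $2H\leq x\leq k-L-1$;
\item[(ii)] some $q\in Q$ divides $v$; and
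\item[(iii)] the interval $(\sigma_{\min Q}\,kv,\,kv]$ contains no stage boundary and no integer power of $\gamma$.
\end{enumerate}
The blocks violating (i) have density 0, and those violating (ii) have density $\prod_{q\in Q}(1-1/q)$. Stage boundaries and powers of $\gamma$ both grow geometrically, so the blocks violating (iii) have upper density $O(1/\min Q)$. The sum of the reciprocals of the primes diverges. Given $\varepsilon>0$, we can therefore choose $Q$, independently of $L$, so that the blocks that are not good have upper density at most $\varepsilon$.

We claim that a good block belongs to a list of $L^{O(1)}$ strings determined by $(Z_q)_{q\in Q}$. Take $q$ as in (ii), and put $v'=\sigma_qv$ and $\lambda=\lambda(kv)$. By (iii), $v'$ is a counter in the same stage, and $\lambda(kv')=\sigma_q\lambda$. Apart from padding zeros, the block consists of the digits of $v$ numbered by the interval
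\[
I=\{i\in[0:\ell]:x\leq\lambda i<x+L\}.
\]
The digits of $v'$ with these same numbers are at indices $\lfloor\sigma_q\lambda i\rfloor$ of its word. Since $\lfloor\sigma_qn\rfloor=kv'+\lfloor\sigma_qx\rfloor$, they all lie in $Z_q$. By (i), none has been overwritten.

In both the block and $Z_q$, the offsets of these digits have the form $(\lfloor\mu i+\rho\rfloor)_{i<|I|}$ for some reals $\mu$ and $\rho$. Such a sequence is determined by $|I|\leq L$ and the signs of $\mu i+\rho-y$ for integers $0\leq i,y\leq L+1$. These signs record the location of $(\mu,\rho)$ in an arrangement of $O(L^2)$ lines, so there are $O(L^4)$ sign patterns. Hence there are $L^{O(1)}$ choices for the two sequences of offsets.

Given the offsets, $Z_q$ reveals the integer $w'$ formed by digits $I$ of $v'$. It remains to determine the corresponding integer $w$ for $v$. For a suitable $s$, we have $w\equiv\lfloor v/2^s\rfloor$ and $w'\equiv\lfloor v'/2^s\rfloor$ modulo $2^{|I|}$. The identity $(q-1)v=qv'$ gives
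\[
(q-1)w\equiv qw'+z\pmod{2^{|I|}}\qquad\text{for some integer }z\text{ with }|z|<q.
\]
Each such congruence has at most $q-1$ solutions, so there are at most $2q^2$ candidates for $w$. Ranging over $q$, the offsets, and these candidates proves the claim.

Lemma~\ref{lem:list} now gives $\oDimFS{(|Q|+1)}(S)\leq\varepsilon+O((\log L)/L)$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves that $\oDimFS{\mh}(S)=0$. Lemma~\ref{lem:valid} supplies the required number of terms.
\end{proof}

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be a polynomial of degree $d\geq1$ that maps positive integers to positive integers. The binary concatenations $C$, $P$, and $D_f$ of the positive integers, the primes, and the values of $f$ each have oblivious multi-head finite-state dimension 1, while
\[
\aDimFS{(2)}(C)=\aDimFS{(6)}(P)=\aDimFS{(2d+4)}(D_f)=0.
\]
\end{theorem}

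\begin{proof}
There are $2^{k-1}$ integers with $k$ binary digits, and by the prime number theorem $2^{k-o(k)}$ of them are prime. So the integers and the primes are dense, and Theorem~\ref{thm:lb} gives all three lower bounds.

Theorem~\ref{thm:ub} applies to $C$ with $r=1$. Ingham~\cite{Ingham} proved that consecutive primes satisfy $p_{u+1}-p_u=O(p_u^{5/8+\varepsilon})$ for every $\varepsilon>0$. As $5/8<2/3$, Theorem~\ref{thm:ub} applies to $P$ with $r=3$. Theorem~\ref{thm:ubpoly} covers $D_f$.
\end{proof}

Lutz~\cite{Lutz} proved that oblivious $h$-head predimension equals the optimal compression ratio of oblivious $h$-head information-lossless finite-state compressors. Thus none of these compressors achieves a ratio below 1 on $C$, $P$, or $D_f$. The finite-state restriction on oblivious schedules is essential here, since a computable schedule could follow the word lengths without reading the data.

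Two heads are optimal for $C$, because every one-head gambler is oblivious. We have not shown that the other head counts are optimal. If there is always a prime between consecutive squares, as Legendre conjectured, then Theorem~\ref{thm:ub} with $r=2$ reduces the count for $P$ to four. We leave open whether a single adaptive trailing head helps at all on the primes, that is, whether $\adimFS{(2)}(P)<1$.

\end{document}
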